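# Logarithmically Competitive Online Parallel Scheduling under Any Common Concave Speedup Function

Claude

*Autonomous unpublished manuscript*

## Abstract

A cluster that runs parallelizable jobs must divide its resources without knowing which jobs will arrive next. When the jobs share a concave speedup function $s$ and are all present at time zero, heSRPT and SmartFill give optimal schedules. With arbitrary arrivals and no extra speed, comparable guarantees were known only for special classes of $s$.

We consider a fixed resource budget, a speedup function common to all jobs, and job sizes revealed on arrival. We give an algorithm, *ShortShare*, whose total flow time is within a factor $O(\log 2P)$ of the offline optimum for **every** concave $s$, where $P$ is the ratio of the largest to the smallest job size. The constant is absolute, and the algorithm knows neither $s$ nor $P$. For strictly concave $s$, we determine exactly when the logarithm is necessary. If $\sup_\theta \theta s'(\theta)/s(\theta)=1$, as happens whenever $s'(0)<\infty$, then the optimal competitive ratio is $\Theta(\log 2P)$, even with randomization. Otherwise it is bounded independently of $P$. We also show that rerunning SmartFill at each arrival has an infinite ratio when $s'(0)<\infty$, and that two different speedup functions can force a deterministic ratio polynomial in $P$.

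## 1 Introduction

Training jobs and database queries run faster when they receive more processors, but each additional processor helps less than the one before. A concave *speedup function* $s(\theta)$ models the service rate of a job that holds $\theta$ units of resource. For linear $s$, SRPT minimizes total flow time under any arrival sequence [11]. For concave $s$, concentrating the resource on short jobs lowers the total service rate, while spreading it keeps short jobs in the system.

This tradeoff is understood when all jobs are present at time zero. Berg *et al.* [3] derived the optimal policy, heSRPT, for $s(\theta)=\theta^p$. Li *et al.* [9] argued that the infinite slope of $\theta^p$ at zero is unrealistic, and gave the optimal policy, SmartFill, for general smooth strictly concave $s$. Stochastic arrivals have been treated for exponential sizes [2] and in the mean-field limit [10]. The latter work describes the problem with arrivals as open even for a single speedup function.

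For arbitrary arrivals, constant competitive ratios are possible if the algorithm has faster processors than the optimum [4, 5]. At equal speed, the known results depend on the form of $s$. Leonardi and Raz [8] proved that the ratio is $\Theta(\log P)$ on identical machines, which is the case $s(\theta)=\min\{\theta,1\}$. Im *et al.* [7] considered $\min\{\theta,\theta^\alpha\}$, with job-dependent exponents at most $\alpha<1$, and proved bounds of $O(4^{1/(1-\alpha)}\log P)$ and $\Omega(\log P)$. Vaze and Nair [13] obtained a constant ratio for $\theta^p$. If $s(\theta)/\theta^{1-\varepsilon}$ is nonincreasing, Edmonds [4] bounds the ratio of equal sharing by a constant exponential in $1/\varepsilon$ (see also [12]). None of these results covers $\ln(1+\theta)$, Amdahl's law, or any other strictly concave function with $s'(0)<\infty$.

This paper has two main contributions. First, we give a logarithmic guarantee for every concave speedup function shared by all jobs. With $N$ jobs present, we divide the resource equally among roughly the $N/L$ shortest. Choosing $L$ online gives *ShortShare*, with ratio $O(\log 2P)$ (Theorem 4). If the number of jobs $M$ is known, a fixed $L$ gives $O(\log 2M)$ (Theorem 3). The constants do not depend on $s$ or on the budget. In particular, for a common exponent the exponential factor in [7] disappears. The proof rests on the *Lag Rule*, which controls how far the policy can fall behind any other schedule.

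Second, we prove a matching $\Omega(\log P)$ lower bound for every strictly concave $s$ with $\sup\theta s'(\theta)/s(\theta)=1$ (Theorem 6). The remaining strictly concave functions admit a constant ratio, so this classifies all of them (Theorem 9). The lower bound holds however slight the curvature is, although the ratio for linear $s$ is 1.

Finally, we show that replanning with SmartFill is not competitive when $s'(0)<\infty$. We also show that no deterministic policy extends our guarantee to heterogeneous speedup functions or to unpredictable budgets.

## 2 System Model and Problem Statement

We add arrivals to the model of [3, 9] and use unit weights. Job $j\in\{1,\dots,M\}$ arrives at time $r_j$ with size $x_j>0$. At time $t$ it receives $\theta_j(t)\ge0$ units of resource, where $\sum_j\theta_j(t)\le B$, and is served at rate $y_j(t)=s(\theta_j(t))$. Throughout, we assume that:

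- $s(0)=0$ and $s(B)>0$;
- $s$ is continuous, nondecreasing and concave on $[0,B]$.

Let $x_j(t)$ be the remaining size of job $j$, taken to be zero before it arrives. Let $T_j$ be its completion time, and let $N(t)$ be the number of jobs present. The objective is the total flow time
$$J=\sum_j(T_j-r_j)=\int N(t)\,dt .$$
Let $P=\max_jx_j/\min_jx_j$. An *online* policy learns of a job and its size when the job arrives. Starred quantities refer to an arbitrary offline schedule that completes all jobs. A policy is *$\rho$-competitive* if $\mathbb E J\le\rho J^*$ for every instance and every such schedule. The instance cannot depend on the policy's random choices.

Sharing the resource equally among $k$ jobs gives total rate
$$\sigma(k)=k\,s(B/k)\quad(k\ge1),\qquad \sigma(0)=0 .$$
By Jensen's inequality, no allocation to $k$ jobs gives more. The function $\sigma$ is nondecreasing and concave on $[1,\infty)$, and $\sigma(2)\le2\sigma(1)$. Hence the increments $\Delta_m=\sigma(m)-\sigma(m-1)$ are nonnegative and nonincreasing, and
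$$\sigma(N)-\sigma(m)\le\Delta_m(N-m)\qquad\text{for integers }N\ge0,\ m\ge1. \tag{1}$$

**Definition 1.** The *gap* of $s$ is
$$\varepsilon(s)=\inf_{0<\theta\le B}\Big(1-\frac{\theta s'(\theta)}{s(\theta)}\Big)\in[0,1],$$
where $s'$ is the left derivative.

The gap of $\theta^p$ is $1-p$, and the gap is zero whenever $s'(0)<\infty$. With $\theta=B/k$, the right derivative of $\sigma$ satisfies
$$\frac{k\sigma'(k)}{\sigma(k)}=1-\frac{\theta s'(\theta)}{s(\theta)} . \tag{2}$$

Section 3 proves the Lag Rule, and Section 4 derives the upper bounds from it. Section 5 proves the lower bound. Sections 6 and 7 treat SmartFill and more general models.

## 3 Lag Rule

**Definition 2.** Let $L\ge2$ be an integer. At each arrival or completion that leaves $N\ge1$ jobs, the *$L$-sharing policy* selects the
$$k=\max\{1,\lfloor N/L\rfloor\}$$
jobs of smallest remaining size and gives each of them $B/k$.

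The idea of serving a fixed fraction of the jobs comes from [5, 13], where the most recent arrivals are selected.

When the policy is busy, it works at rate at least $s(B)$. In any schedule, job $j$ stays for at least $x_j/s(B)$. Therefore
$$\int \mathbf 1[N(t)\ge1]\,dt\le J^*. \tag{3}$$

We compare the policy with the offline schedule through truncated remaining sizes. Fix an interval $I=[q_0,R]$, where $q_0\ge0$ and $R$ is at least every job size. Fix a continuous function $b(q)\ge q$ on $I$. For an integer $a\ge1$, define
$$g_a(q,t)=\sum_j\min\{x_j^*(t),b(q)\}+a\,b(q),\qquad f_a(q,t)=\sum_j\min\{x_j(t),q\}-g_a(q,t).$$
The *lag* is
$$Z_a(t)=\max\Big\{0,\ \max_{q\in I}f_a(q,t)\Big\}.$$
It measures the policy's excess work after the offline schedule is charged for $a$ extra jobs.

The lag is initially zero and is nonincreasing in $a$. It does not increase at an arrival, because $b(q)\ge q$. Between arrivals it is Lipschitz in $t$, and $Z_a'=0$ almost everywhere on $\{Z_a=0\}$. The following theorem bounds its derivative elsewhere.

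**Theorem 1 (Lag Rule).** *Under $L$-sharing, at almost every $t$ with $Z_a(t)>0$ we have $Z_a'\le\sigma(N^*)$. Moreover,*
$$Z_a'\le\sigma(N^*)-\sigma(k)$$
*in each of the following cases:*

1. *$b(q)=L\,R^{1/L}q^{1-1/L}$. In this case $Z_a>0$ also implies $k\ge a$.*
2. *$b(q)=q$ and $a\le N-N^*-k$.*

*Proof.* Take a time $t$ at which $Z_a$ is differentiable and neither schedule has an arrival or completion. Let $q$ attain the maximum at $t$. Then $q>0$ and
$$a\,b(q)\le g_a(q,t)<Nq. \tag{4}$$
In case 1 we have $b(q)\ge Lq$, so $N>aL$ and $a\le k\le N/L$.

For small $h>0$ and any $q'\in I$,
$$Z_a(t-h)\ge\sum_j\min\{x_j(t-h),q'\}-g_a(q',t)-h\sigma(N^*). \tag{5}$$
Taking $q'=q$ proves the first assertion.

Let $d=h\sigma(k)/k$ be the work that each served job receives in $[t-h,t]$. For the second assertion, it suffices to show
$$Z_a(t-h)\ge Z_a(t)+kd-h\sigma(N^*).$$
If every served job has $x_j(t)<q$, this follows from (5) with $q'=q$ and $h$ small.

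Otherwise, some served job had remaining size at least $q+d$ at time $t-h$. Hence $q+d\le R$, and every waiting job has remaining size at least $q+d$. Take $q'=q+d$. Each of the $N$ jobs, served or waiting, satisfies
$$\min\{x_j(t-h),q+d\}=\min\{x_j(t),q\}+d .$$
So it remains to show that $g_a(q+d,t)-g_a(q,t)\le(N-k)d$.

In case 2, this difference is at most $(N^*+a)d\le(N-k)d$. In case 1, each term of $g_a$ grows by a factor of at most
$$(1+d/q)^{1-1/L}\le1+(1-1/L)\,d/q .$$
By (4), the difference is at most $(1-1/L)Nd\le(N-k)d$. ∎

Comparing work below a size threshold is standard for SRPT on parallel machines [8]. The difficulty here is that the number of served jobs changes over time, and so do the total rates of both schedules. The exponent $1-1/L$ handles this: whenever the lag is positive, the policy's *entire* service rate goes toward reducing it. This is needed because $\sigma(k)$ may exceed $\sigma(N^*)$ by an arbitrarily small amount, or not at all, even when $k\gg N^*$.

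## 4 ShortShare Algorithm

### 4.1 Guarantees for a Fixed $L$

Let $N_q(t)$ be the number of jobs with $x_j(t)\ge q$. The next proposition bounds the number of nearly finished jobs.

**Proposition 2.** *If all jobs that have arrived by time $t$ have original size at least $q>0$, then $N(t)\le2N_q(t)+1$. This remains true if $L\ge2$ changes at arrivals.*

*Proof.* Arrivals and completions preserve the inequality. The only other relevant event is that a served job drops below $q$. Immediately afterwards, every waiting job still has remaining size at least $q$. Thus $N-N_q\le k\le\max\{1,N/2\}$, which implies the inequality. ∎

**Theorem 3.** *For every concave $s$, the $L$-sharing policy satisfies*
$$J\le\Big(1+\min\big\{6LP^{1/L},\ 3LM^{2/L}\big\}\Big)J^* .$$

*Proof.* Use case 1 of Theorem 1 with $I=[0,R]$ and $R=\max_jx_j$.

Suppose that $\Delta_m=0$. Whenever $Z_m>0$, we have $k\ge m$, so (1) gives $\sigma(N^*)\le\sigma(m)\le\sigma(k)$. Thus $Z_m$ never increases, and it is identically zero.

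With the convention $1/\Delta_0=0$, define
$$\Phi=\sum_{m\ge1:\ \Delta_m>0}\Big(\frac1{\Delta_m}-\frac1{\Delta_{m-1}}\Big)Z_m .$$
The coefficients are nonnegative, and $Z_m=0$ for $m\ge M$. Let $\mu(t)$ be the number of positive lags, so that these are $Z_1,\dots,Z_\mu$. If $\mu\ge1$, then $k\ge\mu$, and Theorem 1 and (1) give
$$\Phi'\le\frac{\sigma(N^*)-\sigma(k)}{\Delta_\mu}\le\frac{\sigma(N^*)-\sigma(\mu)}{\Delta_\mu}\le N^*-\mu .$$
The bound $\Phi'\le N^*-\mu$ also holds when $\mu=0$. Since $\Phi$ starts at zero, stays nonnegative and has no upward jumps,
$$\int\mu\,dt\le J^*. \tag{6}$$

Because $Z_{\mu+1}=0$, every positive $q\in I$ satisfies
$$N_q\le\frac{b(q)}q\,(N^*+\mu+1). \tag{7}$$
Integrating over the busy times and using (3) and (6), we obtain
$$\int N_q\,dt\le3L(R/q)^{1/L}J^* .$$
The choice $q=\min_jx_j$, together with Proposition 2 and (3), proves the first bound.

For the second bound, take $q=R/M^2$ and let $u=N-N_q$. These $u$ jobs are the shortest, so they receive total rate
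$$\min\{u,k\}\,\sigma(k)/k\ge u\,s(B)/M .$$
The total work ever done on jobs below $q$ is at most $Mq$. Hence $\int u\,dt\le R/s(B)\le J^*$. ∎

Note that the weights $1/\Delta_m$ adapt the potential of Bansal *et al.* [1] for speed scaling on one processor. The number of jobs needed to reach a given total rate plays the role of power.

### 4.2 Main Algorithm

ShortShare increases $L$ as it observes a wider range of sizes. Let $x_1$ be the size of the first job to arrive.

> **Algorithm 1: ShortShare**
>
> 1. Set $L=2$.
> 2. When a job of size $x$ arrives, multiply $L$ by 8 as long as $x\notin[\,2x_1e^{-L/2},\ x_1e^{L/2}\,]$.
> 3. At each arrival or completion, divide $B$ equally among the $\max\{1,\lfloor N/L\rfloor\}$ jobs of smallest remaining size.

**Theorem 4.** *For every concave $s$ and every $B$, ShortShare satisfies $J\le(1+261\ln 2P)\,J^*$.*

*Proof.* Define the lags as in case 1 of Theorem 1, using the current $L$ with $q_0=x_1e^{-L/2}$ and $R=x_1e^{L/2}$. Then $Lq\le b(q)\le eLq$ on $I$. The Lag Rule applies while $L$ is constant.

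We show that changing $L$ does not increase any lag. We make the change just before admitting the job that causes it, and mark the new quantities with a tilde. Thus $\tilde b(q)\ge8Lq$ on $\tilde I$. Fix $q\in\tilde I$.

If $q\ge q_0$, let $\hat q=\min\{q,R\}$. The policy's truncated sums at $q$ and $\hat q$ agree, and $\tilde b(q)\ge b(\hat q)$. So $\tilde f_a(q)\le f_a(\hat q)\le Z_a$.

If $q<q_0$, let $\hat q=2q_0$ and $\lambda=q/q_0<1$. Proposition 2 gives
$$\sum_j\min\{x_j(t),q\}\le(2N_{\hat q}+1)q\le\lambda\sum_j\min\{x_j(t),\hat q\}+q .$$
Also $\tilde b(q)\ge 8Lq\ge\lambda b(\hat q)+q$. Since $a\ge1$, this yields $\tilde g_a(q)\ge\lambda g_a(\hat q)+q$. Therefore $\tilde f_a(q)\le\lambda f_a(\hat q)\le Z_a$.

The coefficients of $\Phi$ do not depend on $L$, so (6) still holds. Proposition 2 and (7), applied at $q=2q_0$, give
$$N\le2eL(N^*+\mu+1)+1 .$$
The algorithm multiplies $L$ by 8 only when $L<2\ln2P$, so $L\le16\ln2P$ throughout. Integrating over the busy times gives $J\le(1+96e\ln2P)J^*$. ∎

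### 4.3 Speedup Functions with a Positive Gap

As noted in Section 1, constant ratios are known when the gap is positive [4, 13]. We include a proof for $L$-sharing, so that one family of policies attains both sides of our classification.

**Proposition 5.** *If $\varepsilon=\varepsilon(s)>0$ and $L\ge4/\varepsilon$, then $L$-sharing is $10L$-competitive.*

*Proof.* By (2), concavity and $\Delta_1=\sigma(1)$, we have $k\Delta_k\ge\varepsilon\sigma(k)>0$ for all $k\ge1$.

Use $b(q)=q$ on $I=[0,\max_jx_j]$. Let $\lambda_u=1/\Delta_{\lfloor u/L\rfloor}$ for $u\ge L$, and let $\lambda_u=0$ otherwise. Let $F_a=(\lambda_1+\dots+\lambda_a)/a$, with $F_a=0$ for $a\le0$. Both sequences are nondecreasing. Put
$$\Phi=\sum_{a\ge1}(F_a-F_{a-1})Z_a .$$

Consider a busy time, and let $A$ be the number of positive lags. By (4), $A\le N$. Taking $q$ small shows that $A+1\ge N-N^*$. With $A_0=N-N^*-k$, Theorem 1 gives
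$$\Phi'\le F_A\big(\sigma(N^*)-\sigma(k)\big)+\sigma(k)(F_N-F_{A_0}).$$

For $1\le u\le A$ we have $\lfloor u/L\rfloor\le k$, so (1) gives
$$\lambda_u\big(\sigma(N^*)-\sigma(k)\big)\le N^*+1-u/L .$$
Averaging over $u$ bounds the first term by $N^*+1-(N-N^*)/(2L)$. This bound also holds when $A=0$.

The second term vanishes if $N<L$. Otherwise,
$$F_N-F_{A_0}\le\frac{(N-A_0)\lambda_N}{N}=\frac{N^*+k}{N\Delta_k},\qquad \frac{\sigma(k)}{\Delta_k}\le\frac k\varepsilon\le\frac N4 .$$
So this term is at most $(N^*+N/L)/4$. Since $L\ge4$, at busy times
$$\Phi'\le\tfrac32N^*+1-\frac N{4L}.$$
At idle times $\Phi=0$. Integrating and using (3) completes the proof. ∎

## 5 A Matching Lower Bound

**Theorem 6.** *Let $s$ be strictly concave with $\varepsilon(s)=0$. On instances with size ratio at most $P$, every randomized online policy has competitive ratio at least $2^{-22}\log_2P$. This holds even if the policy knows $s$, $B$ and $P$.*

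We have not optimized the constant. The number of jobs in our instances depends on $s$ and $P$, and may be very large.

### 5.1 Preliminary Results

For $j\ge1$, let
$$\gamma_j=1-\frac{\sigma(2^{j-1})}{\sigma(2^j)}\in(0,\tfrac12].$$
This is the fraction of the total rate that is lost by serving $2^{j-1}$ jobs instead of $2^j$. It is positive by strict concavity.

If $k\ge1$ and $2^{j-2}\le k<2^{j-1}$, concavity gives $\gamma_j\le2k\sigma'(k)/\sigma(k)$. By (2), the assumption $\varepsilon(s)=0$ therefore implies $\inf_j\gamma_j=0$. We distinguish two cases according to
$$\kappa=\inf_j\gamma_{j+1}/\gamma_j\in[0,1).$$

In each case we choose a scale $n=2^j$, and change the units of resource and work so that $B=n$ and $s(1)=1$. Then
$$\sigma(n)=n,\qquad s(\theta)/\theta=\sigma(n/\theta)/n,\qquad s(2)=2(1-\gamma),\quad\text{where }\gamma=\gamma_j .$$
Let $Y=\sum y_j$ be the policy's total service rate. Sums over jobs include only the jobs present.

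Both constructions have levels $i=1,\dots,L$, and a job of level $i$ has size at most $2^{-i}$. Let $U_i(t)$ be the expected remaining work of the jobs of levels $i,\dots,L$. Each job present contributes at most 2 to $\sum_i2^iU_i$. Hence
$$\mathbb EN(t)\ge\frac12\sum_{i=1}^L2^iU_i(t). \tag{8}$$

### 5.2 Gradual Loss of Efficiency

To serve a stream of equal jobs efficiently, a policy has to keep a queue of them. If a fully loaded stream of smaller jobs follows, that queue cannot be cleared. The offline schedule knows which stream is the last, and keeps a long queue only in that one.

**Proposition 7.** *If $\kappa>0$, every online policy has ratio at least $2^{-20}L$ on instances with size ratio at most $2^L$.*

*Proof.* Put $\beta=2^{-14}L$. Choose an integer $\nu\ge1$ such that $\eta:=4\nu2^{-\nu}\le1/(8\beta)$. We will choose a large integer $\Lambda$ depending only on $L$ and $\kappa$, and then a scale with sufficiently small $\gamma$.

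**Step 1: the scale.** Given $0<\delta<\gamma_1$, pick $j_0$ with $\gamma_{j_0}<\kappa^\nu\delta$. Let $j$ be the last index before $j_0$ with $\gamma_j\ge\delta$. Then $j_0-j>\nu$ and
$$\gamma_{j+1},\dots,\gamma_{j+\nu}\le\gamma_j<\delta/\kappa .$$
As $\delta\to0$, we have $\gamma=\gamma_j\to0$ and $j\to\infty$. We may therefore assume that $m=2^{-14}n$ is an integer. Since $\gamma_{j-i}\le\kappa^{-i}\gamma$, for small $\gamma$ we have
$$n/\sigma(m)\le1+c\gamma,\qquad c=28\kappa^{-13}. \tag{9}$$

**Step 2: a bound on the service rate.** We claim that, if $\nu\gamma\le1/2$, every $y=s(\theta)$ satisfies
$$y-\theta\le\gamma\,(4y^{2/3}-y+\eta).$$
There are four ranges to check.

- If $\theta\ge2$, then $y\le(1-\gamma)\theta$, so $y-\theta\le-\gamma y$.
- If $1\le\theta\le2$, then $y\le\theta$ and $y\le4y^{2/3}$.
- If $2^{-i}\le\theta<2^{1-i}$ with $1\le i\le\nu$, then $\theta/y\ge(1-\gamma)^i\ge1-i\gamma\ge1/2$. So $y-\theta\le i\gamma y$ and $(i+1)y^{1/3}\le(i+1)2^{(2-i)/3}\le4$.
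- If $\theta<2^{-\nu}$, use the concave function $\varphi(\theta)=s(\theta)-\theta$, which vanishes at 1. Concavity and the previous range give $\varphi(\theta)\le2\varphi(2^{-\nu})\le\gamma\eta$. Also $y\le4y^{2/3}$.

Define $G=(1+1/\gamma)(Y-n)$. Summing the claim over the jobs gives
$$G\le4\sum y_j^{2/3}-n+\eta N. \tag{10}$$
Now use $y^{2/3}\le1/(32\beta)+\sqrt{32\beta}\,y$ and $Y\le n+\gamma G^+$, where $G^+=\max\{G,0\}$. For small $\gamma$, (10) yields
$$\beta G^+\le N/2+Kn,\qquad K=8\beta\sqrt{32\beta}. \tag{11}$$

**Step 3: the instance.** The instance is a sequence of rounds. A round starts with $n$ jobs of size 1, followed immediately by consecutive streams $1,2,\dots,\ell$. Stream $i$ lasts $\Lambda^i$ and is divided into slots of length $2^{-i}m/n$. At the start of each slot, $m$ jobs of size $2^{-i}$ arrive. Thus each stream brings work at rate $n$.

The last stream $\ell$ is the first one for which
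$$\mathbb E\int_{\text{stream }\ell}(N-\beta G)\,dt\ge\beta n\Lambda^\ell/4. \tag{12}$$
The round ends with a pause of length $1+D$, where $D=c\gamma\sum_{i=1}^{\ell-1}\Lambda^i$. Since (12) involves only expectations, the instance does not depend on the policy's random choices.

**Step 4: (12) holds for some $\ell\le L$.** Suppose that it fails for all $L$ streams of a round. Give level $i$ to the jobs of stream $i$ in this round. In this step, constants in $O(\cdot)$ depend only on $L$, and $\int_\ell$ denotes integration over stream $\ell$.

By (11) and the failure of (12), both $\mathbb E\int_\ell N$ and $\mathbb E\int_\ell G^+$ are $O(n\Lambda^\ell)$. Hence, over all $L$ streams,
$$\Gamma:=\mathbb E\int(Y-n)^+dt=O(\gamma n\Lambda^L).$$
Take $\gamma$ small enough that $\Gamma\le2^{-L}m$.

For times $t<t'$ in streams $i,\dots,L$, the work arriving in $(t,t']$ is at least $n(t'-t)-2^{-i}m$. Therefore $U_i(t')\ge U_i(t)-2^{1-i}m$. Let $z_i$ be the time average of $2^iU_i/n$ over stream $i$, and set
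$$v_i=(z_i-2^{-13})^+,\qquad S_\ell=v_1+\dots+v_\ell .$$
Then $2^iU_i\ge nv_i$ holds on average in stream $i$, and at all times in the later streams. By (8),
$$\mathbb E\int_\ell N\,dt\ge n\Lambda^\ell S_\ell/2. \tag{13}$$

Next we bound $\mathbb E\int_\ell\sum y_j^{2/3}$. For a job of stream $\ell$, let $u_j=2^\ell x_j(t)$ be its remaining fraction. Then
$$\int y_ju_j^{-1/2}dt\le2^{-\ell}\int_0^1u^{-1/2}du=2\cdot2^{-\ell}.$$
Summed over the stream's jobs, this is at most $2n\Lambda^\ell$. For the same jobs, $\mathbb E\int_\ell\sum u_j=z_\ell n\Lambda^\ell$. Write $y_j^{2/3}=u_j^{1/3}(y_ju_j^{-1/2})^{2/3}$. By Hölder's inequality, these jobs contribute at most
$$2^{2/3}z_\ell^{1/3}n\Lambda^\ell .$$

To handle the other jobs, let $V\le n\Lambda^\ell$ be the value of $U_\ell$ just before stream $\ell$ ends. At $u$ time units before the end, $U_\ell\ge V-nu-m$. Thus
$$\frac{((V-m)^+)^2}{2n}\le\int_\ell U_\ell\,dt\le\mathbb E\int_\ell N\,dt=O(n\Lambda^\ell),$$
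and $V=O(n\Lambda^{\ell/2})$. During the stream, all other jobs together receive expected work at most $V+\Gamma$. By Hölder's inequality, they contribute at most
$$\Big(\mathbb E\int_\ell N\Big)^{1/3}(V+\Gamma)^{2/3}=O(n\Lambda^{2\ell/3}).$$
This is at most $n\Lambda^\ell/16$ when $\Lambda$ is large.

Combining these estimates with (10) and (13) gives
$$\mathbb E\int_\ell(N-\beta G)\,dt\ge n\Lambda^\ell\Big[\frac{S_\ell}4+\beta\Big(\frac34-7z_\ell^{1/3}\Big)\Big].$$
Put $w_\ell=1+S_\ell/(2\beta)$, with $w_0=1$. The failure of (12) implies $z_\ell>(w_\ell/14)^3>2^{-12}w_\ell^3$, and so $v_\ell>2^{-13}w_\ell^3$. Therefore
$$w_\ell-w_{\ell-1}=\frac{v_\ell}{2\beta}>\frac{w_\ell^3}L\ge\frac{w_\ell w_{\ell-1}}L .$$
Thus $1/w_{\ell-1}-1/w_\ell>1/L$ for every $\ell\le L$. Summing gives $1-1/w_L>1$, a contradiction.

**Step 5: the offline schedule.** In streams $1,\dots,\ell-1$, serve the batches in arrival order, sharing equally among the $m$ jobs of a batch. By (9), each batch finishes at most $D$ after its slot ends. For small $\gamma$, the delay $D$ is shorter than every slot.

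Starting $D$ after stream $\ell$ begins, serve the $n$ unit jobs for time $2^{-\ell}$. Then serve stream $\ell$ in consecutive groups of $n$ jobs. Each group has fully arrived when its turn comes, and it takes time $2^{-\ell}$. Finally, finish the unit jobs.

This schedule completes the round's jobs at the end of the pause and never holds more than $4n$ jobs. If the last round ends at time $\tau$, then $J^*\le4n\tau$.

**Step 6: the online cost.** The part of a round outside its last stream has length at most $3\Lambda^{\ell-1}$. By (11) and (12),
$$\mathbb E\int_{\text{round}}(N-\beta G)\,dt\ge n\Lambda^\ell\Big(\frac\beta4-\frac{3K}\Lambda\Big).$$
The work arriving in a round is $n$ times its length, minus $nD$. If $W$ is the policy's unfinished work at time $\tau$, then
$$\int_0^\tau G\,dt=-(1+1/\gamma)\Big(W+n\sum_{\text{rounds}}D\Big).$$
In each round, $(1+1/\gamma)D\le4c\Lambda^{\ell-1}$. For large $\Lambda$, summing over the rounds therefore gives
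$$\mathbb EJ+\beta(1+1/\gamma)\,\mathbb EW\ge\beta n\tau/8. \tag{14}$$

At most $2n(u+1)$ work arrives in any interval of length $u$, and no job is larger than 1. Looking backward from $\tau$, we get $J\ge((W-2n)^+)^2/(4n)$. So $\mathbb EW\le2n+2\sqrt{n\,\mathbb EJ}$.

Now let the number of rounds grow, with all other parameters fixed. If $\mathbb EJ\le\beta n\tau/9$, then $\mathbb EW$ is of order at most $\sqrt\tau$, which contradicts (14) for large $\tau$. Hence the ratio is at least $\beta/36\ge2^{-20}L$. ∎

### 5.3 Abrupt Loss of Efficiency

When $\kappa=0$, there are scales at which serving more than $n$ jobs gains almost nothing compared with the loss from serving fewer. The system then resembles $n$ identical machines. We adapt the construction with long and short jobs from [8], repeating it until the small losses accumulate.

**Proposition 8.** *If $\kappa=0$, every online policy has ratio at least $L/384$ on instances with size ratio at most $2^{2L+7}$.*

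*Proof.* Choose $n=2^j\ge4$ so that $\gamma'/\gamma$ is sufficiently small, where $\gamma'=\gamma_{j+1}$.

The function $\varphi(\theta)=s(\theta)-\theta$ is concave, nonnegative on $[0,1]$, and nonpositive beyond 1. Hence $\varphi\le2\varphi(1/2)\le2\gamma'$. If $y=s(\theta)>2$, then $\theta>2$ and $\varphi(\theta)\le-\gamma y$. Therefore
$$Y\le n+2\gamma'N-\gamma\sum(y_j-2)^+. \tag{15}$$

**The instances.** Let $\xi=2^{-2L-7}$, $Q=\lceil1/\gamma\rceil$ and $H=Q/\xi$. Divide time into slots of length $\xi$.

A *block* of level $i$ lasts $2^{-i}$. At its start, $n/4$ *long* jobs of size $2^{-i}$ arrive. At the start of every slot in its first three quarters, $n$ *short* jobs of size $\xi$ arrive. The block's total work is $2^{-i}n$.

A *tail* lasts $H$ and brings $n$ short jobs at the start of every slot. We give these jobs level $L$.

The *full instance* consists of $Q$ blocks of each level $1,\dots,L$, in this order, followed by a tail. A *cut instance* follows the full instance up to the three-quarter point of some block, and then has a tail.

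Offline, a complete block can be finished by its end: give one unit to each long job, and serve the short jobs $3n/4$ at a time. In a cut block and in the tail, serve each batch of short jobs in its own slot, and leave the long jobs to the very end. The blocks last less than $Q$ in total, and each contains at most $n/\xi$ jobs. So on every instance,
$$J^*\le nQ/\xi+5nH/4+n/4\le3nH .$$

We may assume that the policy's ratio is at most $L$. Then on every instance,
$$\mathbb E\int2\gamma'N\,dt\le\Gamma:=6\gamma'LnH .$$
Since $H\le2/(\gamma\xi)$, we can choose the scale so that $\Gamma\le2^{-L}n/64$.

**Short jobs cannot be delayed.** At the three-quarter point of a level-$i$ block, the expected remaining work of its short jobs is at most $2^{-i}n/32$. Suppose otherwise, and cut the instance there. By (15), the expected remaining short work stays at least $2^{-L}n/64$ throughout the tail. So $\mathbb EN\ge2^{L+1}n\ge4Ln$ in the tail, contradicting $\mathbb EJ\le3LnH$.

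**Every level leaves a backlog.** Consider the full instance, fix $i$, and put $w=2^{-i}n$. We claim that $U_i\ge w/32$ at the end of some level-$i$ block, before the next arrivals.

Suppose not. We sum expected work over the $Q$ blocks of this level.

- In the first three quarters, the blocks' own short jobs receive at least $(3/4-1/32)Qw$. By (15), their own long jobs receive at most $Qw/32+\Gamma$.
- By the ends of their blocks, the long jobs have received at least $(1/4-1/32)Qw$.

So the long jobs receive at least $3Qw/16-\Gamma$ in the last quarters of their blocks. At rate 2 they would receive only $Qw/8$ there. Hence, over the level,
$$\mathbb E\int\sum(y_j-2)^+dt\ge Qw/16-\Gamma .$$
By (15) and $\gamma Q\ge1$, the expected work done during the level is at most $Qw-w/16+2\Gamma$. Since $Qw$ work arrives, $U_i\ge w/16-2\Gamma\ge w/32$ at the end of the level. This contradiction proves the claim.

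From the end of a block to any time in the tail, work arrives at average rate at least $n$. So $U_i\ge w/32-\Gamma\ge2^{-i}n/64$ throughout the tail, for every $i$. By (8), $\mathbb EJ\ge LnH/128$, and the ratio is at least $L/384$. ∎

*Proof of Theorem 6.* The statement is trivial if $\log_2P\le2^{22}$. Otherwise, apply Proposition 7 or 8 with $L=\lfloor(\log_2P-7)/2\rfloor\ge(\log_2P)/4$. ∎

### 5.4 Classification of Speedup Functions

Theorem 4, Proposition 5 and Theorem 6 together give the following classification.

**Theorem 9.** *Let $s$ be strictly concave. Let $\rho_s(P)$ be the optimal competitive ratio, deterministic or randomized, on instances with size ratio at most $P$.*

1. *If $\varepsilon(s)=0$, then $\rho_s(P)=\Theta(\log2P)$, with absolute constants.*
2. *If $\varepsilon(s)>0$, then $\rho_s(P)\le10\lceil4/\varepsilon(s)\rceil$ for all $P$.*

Table 1 applies this to the families that [9] calls regular. Among them, only the pure powers admit a constant ratio.

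**Table 1.** Optimal competitive ratios for regular speedup functions ($a>0$).

| Speedup function | Ratio |
|---|---|
| $a\theta^p$, with $0<p<1$ | $O(1/(1-p))$ |
| $a(\theta+z)^p-az^p$, with $z>0$, $0<p<1$ | $\Theta(\log2P)$ |
| $a\ln(1+p\theta)$, with $p>0$ | $\Theta(\log2P)$ |
| $az^p-a(\theta+z)^p$, with $z>0$, $p<0$ (includes Amdahl's law) | $\Theta(\log2P)$ |
| $az^p-a(z-\theta)^p$, with $z\ge B$, $p>1$ | $\Theta(\log2P)$ |

## 6 Comparison with SmartFill

A natural online policy reruns SmartFill on the remaining sizes at each arrival. In this section, $s$ is strictly increasing, strictly concave and continuously differentiable, as in [9].

We use the following result for unit weights [9, Proposition 9 and Algorithm 2]. There are constants $0<a_1<a_2<\cdots$ such that the optimal cost of a batch $x_1\ge\dots\ge x_N$ is $\sum_ia_ix_i$. SmartFill attains this cost, and its first allocation $\theta^N$ depends only on $N$.

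**Proposition 10.** *If $s'(0)<\infty$, rerunning SmartFill has an infinite competitive ratio, even when all jobs have the same size.*

*Proof.* Take a batch with distinct sizes. Using a feasible allocation $\theta$ for a short time, and then continuing optimally, shows that
$$\sum_{i\le N}a_is(\theta_i)\le N,$$
with equality at $\theta^N$.

Let $C=Bs'(0)=\lim_k\sigma(k)$. The equality gives $a_N\ge N/C$. Sharing equally among the $h$ shortest of $i+h-1$ jobs gives $a_i\le(i+h)/\sigma(h)$. Hence $a_i/i\to1/C$.

Fix $\delta\in(0,1)$, and let $N$ be large. Suppose that $\theta^N_i>0$ for some $i\le(1-\delta)N$. Since $\theta^N$ maximizes $\sum a_is(\theta_i)$,
$$s'(\theta^N_N)\le(a_i/a_N)\,s'(0)\le(1-\delta/2)\,s'(0).$$
Then $\theta^N_N$ is bounded away from zero, so the total rate is bounded away from $C$. If there is no such $i$, at most $\delta N+1$ jobs are served. Thus there is $k_0\ge1$ such that the total rate is at most $\sigma(\delta N+k_0)$ for every $N$.

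Suppose that the policy is $\rho$-competitive. Take $\delta=1/(2\rho)$ and an integer $m>2k_0$. Release $m$ unit jobs every $1/s(B/m)$ time units, for a whole number of periods of total length $\tau$. Serving each batch in its own period costs $m\tau$, so $J\le\rho m\tau$.

By Jensen's inequality, the policy's average rate on $[0,\tau]$ is at most $\sigma(m/2+k_0)<\sigma(m)$. Work arrives at rate $\sigma(m)$, so the backlog at time $\tau$ is $\Omega(\tau)$. Since the arrival rate is bounded, $J=\Omega(\tau^2)$. This is a contradiction for large $\tau$. ∎

By contrast, ShortShare keeps $L=2$ when all sizes are equal, and is then 13-competitive by Theorem 3. SmartFill fails because it serves too few jobs at once: it ignores the delay that lost capacity imposes on future arrivals.

## 7 Discussion: Scope of the Guarantees

### 7.1 Other Service Models

Theorems 3 and 4 use only three properties of the service model:

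- the sequence $\sigma(0)=0,\ \sigma(1)>0,\ \sigma(2),\dots$ is nondecreasing and concave;
- any $k$ jobs receive total rate at most $\sigma(k)$;
- any $k$ jobs can each be served at rate $\sigma(k)/k$.

They therefore also hold on related machines with migration and time sharing, where $\sigma(k)$ is the sum of the $k$ largest speeds. Polylogarithmic guarantees were already known for that model [6].

### 7.2 Heterogeneous Speedups and Changing Budgets

Li *et al.* [9] ask about job-dependent speedup functions and time-varying budgets. The next proposition shows that Theorem 4 extends to neither setting.

**Proposition 11.**

1. *If $B=1$ and each job has speedup function $\sqrt\theta$ or $\theta$, revealed on arrival, then every deterministic online policy has ratio $\Omega(P^{1/10})$.*
2. *If $s(\theta)=\sqrt\theta$ and the budget $B(t)\in\{0,1\}$ is revealed online, then no deterministic policy has a finite ratio, even for $P=1$.*

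*Proof.* For part 1, suppose that the ratio is at most an integer $\rho\ge1$. Set $h=28\rho$, $n=8\rho h$, $H=n^2$ and $\xi=n^{-5}$.

At time zero, release $n$ unit jobs with speedup $\sqrt\theta$. Let $t_1=\sqrt{n-h}$ and $t_2=\sqrt n$. In instance $i\in\{1,2\}$, a linear job of size $\xi$ arrives every $\xi$ time units during $[t_i,t_i+2H)$.

Offline, equal sharing finishes $n-h$ unit jobs by $t_1$, or all of them by $t_2$. The linear jobs can then be served on arrival, and any remaining unit jobs afterwards. This gives $J^*\le4hH$ in instance 1 and $J^*\le3H$ in instance 2.

Let $\alpha$ be the integral of the resource that the policy gives to unit jobs during $[t_i,t_i+H]$. At least $\alpha/\xi$ linear jobs are present throughout the next $H$ time units. So $\alpha\le4\rho h\xi\le n^{-4}$. By the Cauchy–Schwarz inequality, each unit job receives at most $\sqrt{\alpha H}\le1/n$ work during $[t_i,t_i+H]$.

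At time $t_i+H$, at most $4\rho h=n/2$ unit jobs remain in instance 1, and at most $3\rho$ remain in instance 2. The two instances agree before $t_1$. Hence, in instance 2, at least $n/2$ jobs have received work $1-1/n$ by $t_1$, and at least $n-3\rho$ have done so by $t_2$.

Giving a job work $w$ by time $t$ requires $\int\theta\,dt\ge w^2/t$. Therefore
$$t_2\ge\Big(1-\frac1n\Big)^2\Big[\frac{n-3\rho}{t_2}+\frac n2\Big(\frac1{t_1}-\frac1{t_2}\Big)\Big].$$
Multiply by $t_2$ and use $t_2/t_1\ge1+h/(2n)$. This gives
$$n\ge(1-2/n)(n-3\rho+h/4)\ge(1-2/n)(n+4)>n,$$
a contradiction. The size ratio is $n^5=O(\rho^{10})$.

For part 2, omit the linear jobs and set $B(t)=0$ on $[t_i,t_i+2H)$, with $B(t)=1$ at all other times. The same argument applies with $\alpha=0$, for every $\rho$. ∎

Note that each of the two functions in part 1 admits a constant ratio on its own.

## 8 Conclusion

We showed that one policy, which does not know the speedup function, is $O(\log2P)$-competitive for total flow time whenever the jobs share a concave speedup function and the budget is fixed. For strictly concave functions, the logarithm is necessary exactly when the gap is zero. This includes every such function with a finite slope at the origin.

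Our results do not cover weighted objectives such as mean slowdown. We also have not shown that the dependence on $M$ in Theorem 3, or on $\varepsilon(s)$ in Proposition 5, is tight for strictly concave functions.
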